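\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\title{Undecidability of Vasc-type cyclic inequalities\\ with a fixed denominator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that no algorithm decides whether the cyclic sum
$\sum_i(\sum_sa_sx_{i+s})/(\sum_sb_sx_{i+s})$ of a single ratio of linear
forms is nonnegative for positive tuples of every length. The denominator
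is one specially constructed form with nonnegative integer coefficients;
its width is large and is not computed. The input is an integer numerator
with coefficient sum zero, so constant tuples give equality, as in the Vasc
and Shapiro inequalities. The result follows from an embedding theorem:
the assertion that a homogeneous polynomial in two consecutive real vectors
has nonnegative cyclic sums of all lengths is equivalent to one inequality
of the above type. Consequently, for this denominator the least length of a
counterexample has no computable bound, and no sound, algorithmically
checkable certificate language covers all the inequalities that hold in
every length.
\end{abstract}

\section{Introduction}\label{sec:intro}
We prove that the question recently settled for the Vasc inequality, in
which numbers of variables it holds, has no algorithmic solution for general
coefficients. Let $a=(a_s)_{s\in\Z}$ and $b=(b_s)_{s\in\Z}$ be finitely
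supported real sequences, with $b$ nonnegative and nonzero. For a positive
tuple $x=(x_0,\ldots,x_{n-1})$, extended periodically to $\Z$, define
\begin{equation}\label{eq:cyclic}
 C_n^{a,b}(x)=\sum_{i=0}^{n-1}
 \frac{\sum_sa_sx_{i+s}}{\sum_sb_sx_{i+s}}.
\end{equation}
We say that $C_n^{a,b}\geq0$ is of \emph{Vasc type} if $\sum_sa_s=0$. With
$b=(0,1,1)$, the numerator $a=(1,-1,0)$ gives the Vasc inequality and
$a=(2,-1,-1)$ gives Shapiro's inequality. Call $(a,b)$ \emph{valid} if
$C_n^{a,b}(x)\geq0$ for all $n\geq1$ and all $x\in\R_{>0}^n$.

\begin{theorem}\label{thm:main}
There is a nonzero, finitely supported sequence $b$ of nonnegative integers
for which the following problem is undecidable: given an integer sequence
$a$ with
\begin{equation}\label{eq:adm}
 \sum_sa_s=0,\qquad \supp a\subseteq\supp b,
\end{equation}
determine whether $(a,b)$ is valid.
\end{theorem}

The support condition makes the summand bounded on the positive orthant.
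The theorem is a consequence of the fact that one linear fraction can encode
polynomial cyclic inequalities of any degree. Call a real form $P(z,z')$ on
$\R^m\times\R^m$ \emph{cyclically nonnegative} if
\[
 \sum_{t=0}^{N-1}P(z_t,z_{t+1})\geq0
 \qquad(N\geq1,\quad z_0,\ldots,z_{N-1}\in\R^m,\quad z_N=z_0).
\]

\begin{theorem}\label{thm:embed}
Let $m,d\geq1$. There are a nonzero, finitely supported sequence $b$ of
nonnegative integers and an affine map $P\mapsto a(P)$ with rational
coefficients, from forms of degree $d$ on $\R^m\times\R^m$ to sequences
satisfying~\eqref{eq:adm}, with the following property. If the coefficients
of $P$ lie in $[-1,1]$, then $P$ is cyclically nonnegative if and only if
$(a(P),b)$ is valid.
\end{theorem}

The denominator is an average of autocorrelations of complete residue
systems modulo a large integer $p$. It satisfies an elementary valid
inequality $F_0\geq0$, with equality on all $p$-periodic sequences and on all
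sequences whose support is one residue class. On the latter sequences, the
translates of the single denominator restrict to $p-1$ separate linear forms.
One fraction therefore behaves there like a sum of many fractions. We choose
the denominator so that such sums approximate prescribed polynomials, and we
encode $P$ in a Taylor expansion at a nonconstant periodic sequence.

The main analytic step is to return from one residue class to the whole
orthant. We show that adding a fixed multiple of $F_0$ suffices. The multiple
is independent of $n$ and of the ratios of the coordinates.

\subsection{Related work and contribution}
Among $n\geq3$, the Vasc inequality holds exactly for $n=3,4,5,7,9,11$. The
small cases were treated by difference substitution \cite{XiaYang}, and the
counterexamples are collected in \cite[Table~1]{Nine}. The case $n=9$ is due
to Guo, Qiu, Cao and Feng \cite{Nine}. The last case, $n=11$, was proved
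independently by Xu and Yu \cite{XuYu} and by Guo, Qiu, Cao, Feng and Gao
\cite{Eleven}, who gave exact Gram certificates checked in Lean. The latter
paper is our starting point: we ask how far classification by finite
certificates can extend within the family~\eqref{eq:cyclic}.

Troesch \cite{Troesch} completed the corresponding classification for
Shapiro's inequality. Daykin \cite{Daykin} and Boarder and Daykin
\cite{BoarderDaykin} studied sums~\eqref{eq:cyclic} with short lists of
coefficients equal to zero or one. For denominators
$x_{i+1}+\cdots+x_{i+k}$ of arbitrary width, see Sadov \cite{Sadov} and
Sheremet \cite{Sheremet}. For rational coefficients and each fixed $n$, all
these sign questions are decidable by Tarski's theorem \cite{Tarski}.

The closest undecidability results concern polynomial inequalities in an
unbounded number of variables. Building on Hatami and Norine
\cite{HatamiNorine}, Acevedo, Blekherman, Debus and Riener \cite{ABDR}
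treated symmetric functions in several groups of variables. Debus and
Schabert \cite{DebusSchabert} treated one group, and report an independent
proof by Jin. De las Cuevas, Klingler and Netzer \cite{DKN} treated
cyclically invariant polynomials given by matrix products. In those
constructions, products couple variables at arbitrary distance.
In~\eqref{eq:cyclic} the terms are only added, each involves a bounded range
of variables, and the only nonlinear operation is one division. To our
knowledge, Theorems~\ref{thm:main} and~\ref{thm:embed} are new.

Several ingredients are standard. Our source of undecidability is the
emptiness problem for probabilistic automata, which Blondel and Tsitsiklis
\cite{BlondelTsitsiklis} applied to the growth of matrix products. The
function $V$ in Section~\ref{sec:numerator} is a storage function in the
sense of Willems \cite{Willems}, up to sign. The inequality $F_0\geq0$ is the
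arithmetic--harmonic mean inequality combined with double counting. Our
contribution is the embedding, in particular
Proposition~\ref{prop:transfer} and Lemma~\ref{lem:approx}. We do not
estimate the width of $b$, and we make no claim about short denominators
such as $x_{i+1}+x_{i+2}$.

\section{Reduction to a quartic sign condition}\label{sec:reduction}
We use the following form of the undecidability of emptiness for
probabilistic automata \cite[Theorem~1(c)]{Rote}; an earlier version with
$46$ states is in \cite{BlondelCanterini}. The input consists of rational
column-stochastic $18\times18$ matrices $M_0,M_1$ and a rational probability
vector $v$. It is undecidable whether some product $M$ of these matrices,
possibly empty, has $(Mv)_1>1/18$. With $u=(1,0,\ldots,0)^T-\one/18$, the
condition reads $u^TMv>0$.

\begin{lemma}\label{lem:quartic}
Cyclic nonnegativity of rational quartic forms on $\R^{38}\times\R^{38}$ is
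undecidable.
\end{lemma}
\begin{proof}
Write a point of $\R^{38}_{\geq0}$ as $\mathbf z=(z^0,z^1,\lambda,r)$ with
$z^0,z^1\in\R^{18}_{\geq0}$, and put $\bar z=z^0+z^1$. Define the quadratic
form
\begin{align*}
 Q(\mathbf z,\mathbf z')&=144\|\delta\|_2^2+8(\one^Tz^0)(\one^Tz^1)
        +r^2-2r\,u^T\bar z,\\
 \delta&=\bar z'-\tfrac12(M_0z^0+M_1z^1)-\lambda v.
\end{align*}
For a cycle $(\mathbf z_t)$, let $\delta_t$ be the value of $\delta$ at
$(\mathbf z_t,\mathbf z_{t+1})$.

Suppose first that $u^TMv\leq0$ for every product $M$. The function
$\phi(z)=\max(0,\sup_Mu^TMz)$ on $\R^{18}$ is subadditive and positively
homogeneous. It satisfies $\phi(z)\leq\|z\|_1$, $\phi(v)=0$ and
$\phi(M_\alpha z)\leq\phi(z)$ for $\alpha=0,1$. For either value of $\alpha$,
\[
 M_0z^0+M_1z^1=M_\alpha\bar z+(M_{1-\alpha}-M_\alpha)z^{1-\alpha}.
\]
Hence, along a cycle of nonnegative vectors, $\phi_t=\phi(\bar z_t)$ obeys
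\[
 \phi_{t+1}\leq\tfrac12\phi_t+\|\delta_t\|_1
       +\min(\|z_t^0\|_1,\|z_t^1\|_1).
\]
The triangle inequality in $\ell^2$ of the cycle gives
\[
 \sum_t\phi_t^2\leq8\sum_t
   \bigl(18\|\delta_t\|_2^2+\|z_t^0\|_1\|z_t^1\|_1\bigr).
\]
Since $r_t^2-2r_tu^T\bar z_t\geq-\phi_t^2$, the cyclic sum of $Q$ is
nonnegative.

Suppose next that $\rho=u^TM_{\alpha_{h-1}}\cdots M_{\alpha_0}v>0$. Extend
the word $(\alpha_t)$ arbitrarily to length $N>h$. For $0\leq t<N$ put
\[
 z_t^{\alpha_t}=2^{-t}M_{\alpha_{t-1}}\cdots M_{\alpha_0}v,
 \qquad z_t^{1-\alpha_t}=0.
\]
Set $\lambda_{N-1}=1$ and $r_h=2^{-h}\rho$, and let all other $\lambda_t$ and
$r_t$ vanish. Then $\delta_t=0$ for $t<N-1$, and
$\|\delta_{N-1}\|_2\leq2^{-N}$. The cyclic sum is at most
$144\cdot4^{-N}-4^{-h}\rho^2$, which is negative for large $N$.

Replacing each variable of $Q$ by its square gives a rational quartic form
that is cyclically nonnegative exactly when no product has $u^TMv>0$.
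\end{proof}

\begin{lemma}\label{lem:reduction}
Theorem~\ref{thm:embed} implies Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
Fix $b$ and the rational affine map for $(m,d)=(38,4)$. Given a rational
quartic form, scale it by a positive rational to a form $P$ with coefficients
in $[-1,1]$. Compute $a(P)$ and multiply it by a positive common denominator.
An algorithm for validity would now contradict Lemma~\ref{lem:quartic}.
\end{proof}

\section{A family of denominators}\label{sec:denominator}
Fix integers $k,p\geq2$; all congruences are modulo $p$, and all intervals of
sites are intervals of integers. A \emph{tile} is a set $T\subset\Z$ that
contains exactly one element of each residue class and has
$\max T-\min T<kp$. Let $\pi$ be a probability distribution giving positive
mass to each of the $k^p$ tiles in $[0,kp)$. For a random tile $T$ with this
law, set
\begin{equation}\label{eq:b}
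 b_s=\EE\,\#\{u\in T:u+s\in T\}.
\end{equation}
Then $b_0=p$. For $s\ne0$, one has $b_s>0$ exactly when $|s|<kp$ and
$s\not\equiv0$. Moreover,
\begin{equation}\label{eq:class}
 \sum_{s\equiv j}b_s=p\qquad\text{for every }j.
\end{equation}

\subsection{The base inequality}
For a positive $n$-periodic sequence $x$, write
\[
 x(T)=\sum_{u\in T}x_u,\qquad y_i=\sum_sb_sx_{i+s},\qquad
 F_0(x)=\sum_{i=0}^{n-1}\Bigl(1-\frac{p^2x_i}{y_i}\Bigr).
\]
Thus $F_0=C_n^{a^0,b}$, where $a^0_0=p-p^2$ and $a^0_s=b_s$ for $s\ne0$. This
numerator satisfies~\eqref{eq:adm}. We do not assume that $p$ divides $n$.
The relative difference of two positive numbers is denoted by
\[
 \omega(\alpha,\beta)=\frac{|\alpha-\beta|}{\max(\alpha,\beta)}.
\]

\begin{lemma}\label{lem:base}
There is $c>0$, depending only on $p$ and $\pi$, such that
$F_0(x)=\sum_{i=0}^{n-1}e_i$ for an $n$-periodic sequence $e_i\geq0$
satisfying
\begin{equation}\label{eq:defect}
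 e_i\geq c\,\frac{x_i}{x(T)}\,\omega\bigl(x(T),x(T')\bigr)^2
 \qquad\text{for all tiles $T,T'$ containing $i$.}
\end{equation}
\end{lemma}
\begin{proof}
Draw $T$ from $\pi$, draw $u$ uniformly from $T$, and put $X_i=x(T-u+i)$.
Then $y_i=p\,\EE X_i$, and every tile containing $i$ occurs as $T-u+i$ with
probability at least $(\min\pi)/p$. By periodicity,
\[
 \sum_{i=0}^{n-1}px_i\,\EE\frac1{X_i}
 =\EE\sum_{r=0}^{n-1}\sum_{u\in T}\frac{x_{r+u}}{x(T+r)}=n.
\]
We may therefore take $e_i=px_i\bigl(\EE(1/X_i)-1/\EE X_i\bigr)$.
Let $X_i'$ be an independent copy of $X_i$, and let $\alpha\leq\beta$ be its
smallest and largest values. Then
\[
 e_i=\frac{px_i}{2\,\EE X_i}\,\EE\frac{(X_i-X_i')^2}{X_iX_i'}
 \geq c\,\frac{x_i}{\beta}\,\frac{(\beta-\alpha)^2}{\alpha\beta}
 =c\,\frac{x_i}{\alpha}\,\omega(\alpha,\beta)^2.
\]
This implies~\eqref{eq:defect}, since both tile sums there lie in
$[\alpha,\beta]$.
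\end{proof}

\subsection{Restriction to a residue class}
Index the coordinates of $\xi\in\R^{2k}$ by $-k\leq t\leq k-1$, and put
\[
 B_j(\xi)=\sum_tb_{j+pt}\xi_t\quad(1\leq j<p),\qquad
 \xi^{(i)}=(x_{i+pt})_{-k\leq t\leq k-1}.
\]
All $2k$ coefficients of $B_j$ are positive, and $B_j(\one)=p$. The
contribution of the class of $i$ to $y_{i-j}$ is $B_j(\xi^{(i)})$.

Let $A_1,\ldots,A_{p-1}$ be linear forms on $\R^{2k}$, and define
\begin{equation}\label{eq:g}
 g(\xi)=\sum_{j=1}^{p-1}\frac{A_j(\xi)}{B_j(\xi)}.
\end{equation}
We call the forms \emph{centered} if $A_j(\one)=0$ for every $j$ and
$\sum_jA_j=0$. Let $a^1_{j+pt}$ be the coefficient of $\xi_t$ in $A_j$, and
let all other $a^1_s$ vanish. For centered forms, $a^1$
satisfies~\eqref{eq:adm}. Regrouping the terms of $F_1=C_n^{a^1,b}$ gives
\begin{equation}\label{eq:F1}
 F_1(x)=\sum_{i=0}^{n-1}f_i,\qquad
 f_i=\sum_{j=1}^{p-1}\frac{A_j(\xi^{(i)})}{y_{i-j}}.
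\end{equation}

\begin{lemma}\label{lem:restrict}
Suppose that a positive $N$-periodic sequence $\eta$ satisfies
\begin{equation}\label{eq:negative}
 \sum_{t=0}^{N-1}g(\eta_{t-k},\ldots,\eta_{t+k-1})<0.
\end{equation}
Then, for every $K$, the sum $KF_0+F_1$ is negative at some positive
$pN$-tuple.
\end{lemma}
\begin{proof}
Put $x_{pt}=\eta_t$, and put $x_i=0$ for $i\not\equiv0$. For $i\equiv0$ one
has $y_i=px_i$ and $y_{i-j}=B_j(\xi^{(i)})$, so all denominators are
positive. It follows that $F_0=0$ and that $F_1$ is the sum
in~\eqref{eq:negative}. By continuity, $KF_0+F_1$ remains negative when the
zero coordinates are made small and positive.
\end{proof}

\section{The transfer estimate}\label{sec:transfer}
We now give a condition on $g$ that makes $KF_0+F_1$ nonnegative. Put
$\theta=1/(2k)$. A positive vector is \emph{rough} if
$\theta\leq\omega(\alpha,\beta)\leq1-\theta$ for all adjacent entries
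$\alpha,\beta$. Set $\psi(\xi)=0$ if $\xi$ is rough; otherwise let
$\psi(\xi)$ be the maximum of $\omega(\alpha,\beta)^2$ over adjacent entries.
Write $\xi^-$ for $\xi$ without its last entry, and $\xi^+$ for $\xi$ without
its first entry.

\begin{proposition}\label{prop:transfer}
Let the forms $A_j$ be centered. Let $c_0>0$, and let $U$ be a bounded
function on $\R_{>0}^{2k-1}$ that vanishes on all vectors that are not rough.
Suppose that
\begin{equation}\label{eq:telescope}
 g(\xi)\geq c_0\psi(\xi)+U(\xi^-)-U(\xi^+)\qquad(\xi\in\R_{>0}^{2k}).
\end{equation}
Then $KF_0+F_1\geq0$ on $\R^n_{>0}$ for all $n$ and all $K\geq K_0$. Here
$K_0$ depends only on $k,p,\pi,c_0$ and on bounds for $|U|$ and for the
coefficients of the $A_j$.
\end{proposition}

In this section, $\lesssim$ denotes an inequality up to a positive factor
depending only on the data just listed. Fix a positive $n$-periodic sequence
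$x$. Put $\chi_i=1$ if $x_i>x_u$ whenever $0<|u-i|<p$, and $\chi_i=0$
otherwise. For a site $i$, let
\[
 I=[\,i-(k+2)p,\ i+(k+2)p\,],\qquad
 E_i=\sum_{u\in I}e_u,\qquad
 \Psi_i=\sum_{u\in I}\chi_u\psi(\xi^{(u)}),
\]
and abbreviate $\eps=\sqrt{E_i}$. A \emph{segment} is a set of $p$
consecutive sites of $I$. Every segment is a tile.

\subsection{Structure near equality}
\begin{lemma}\label{lem:dichotomy}
There is a constant $\eps_0>0$ such that, if $\eps\leq\eps_0$, one of the
following holds.
\begin{enumerate}
\item[(a)] For some $Y>0$, every segment $S$ has $Y/2\leq x(S)\leq2Y$, and
$|x_{u+p}-x_u|\lesssim\eps Y$ whenever $u,u+p\in I$.
\item[(b)] For some residue class $\Gamma$, the element of $\Gamma$ in each
segment $S$ carries more than three quarters of $x(S)$. Moreover, if
$v\in\Gamma\cap I$, $u\notin\Gamma$, and both $u$ and $u+p$ are at distance
less than $kp$ from $v$, then
\begin{equation}\label{eq:off}
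 |x_{u+p}-x_u|\lesssim\eps x_v.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu(S)$ be the second largest entry on a segment $S$, counted with
multiplicity. Let $S'=S\pm1$ be an adjacent segment. The intersection
$S\cap S'$ contains an entry at least $\mu(S)$, so~\eqref{eq:defect} gives
\[
 \omega\bigl(x(S),x(S')\bigr)^2\lesssim\eps^2x(S)/\mu(S).
\]
The lists of entries on $S$ and $S'$ differ by one exchange of the form
$x_u\leftrightarrow x_{u+p}$. Consequently
$|\mu(S)-\mu(S')|\leq|x_{u+p}-x_u|=|x(S)-x(S')|$.

Suppose that $\mu(S_0)\geq x(S_0)/(4p)$ for some segment, and put
$Y=x(S_0)$. As long as $\mu(S)\geq Y/(8p)$ and $Y/2\leq x(S)\leq2Y$, a move
to an adjacent segment changes both quantities by $O(\eps Y)$. The number of
segments is bounded. For small $\eps_0$ these bounds therefore persist
throughout $I$, and (a) follows.

Otherwise every segment $S$ has a site carrying more than $3x(S)/4$; call it
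the \emph{peak} of $S$. If $v$ is this peak, then~\eqref{eq:defect} gives
\begin{equation}\label{eq:tiles}
 |x(T)-x(S)|\lesssim\eps x_v\qquad\text{for every tile $T$ containing $v$.}
\end{equation}
For small $\eps_0$, the site $v$ thus carries more than half of every segment
containing it, and is the peak of each. Hence every segment contains exactly
one peak, and the peaks form a set $\Gamma\cap I$. Finally, under the
hypotheses of~\eqref{eq:off}, the set $\{v,u,u+p\}$ has diameter less than
$kp$, because $k\geq2$. There are then two tiles containing $v$ that differ
only by the exchange of $u$ and $u+p$. Apply~\eqref{eq:tiles} to both.
\end{proof}

\subsection{Local comparison}
\begin{lemma}\label{lem:local}
For every site $i$, with $\xi=\xi^{(i)}$, one has
\begin{align}
 |f_i-\chi_ig(\xi)|&\lesssim E_i+\sqrt{E_i\Psi_i},\label{eq:local}\\
 |(\chi_{i+p}-\chi_i)U(\xi^+)|&\lesssim E_i.\label{eq:ends}
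\end{align}
\end{lemma}
\begin{proof}
Write $A_j$ and $B_j$ for the values at $\xi$. Since
$|A_j|\lesssim B_j\leq y_{i-j}$, both left sides are bounded. We may
therefore assume that $\eps$ is smaller than any fixed constant, and apply
Lemma~\ref{lem:dichotomy}. Centering gives
\begin{equation}\label{eq:product}
 f_i=\sum_jA_j\Bigl(\frac1{y_{i-j}}-\frac1{y_{i-1}}\Bigr),\qquad
 g(\xi)=\sum_jA_j\Bigl(\frac1{B_j}-\frac1{B_1}\Bigr).
\end{equation}
Each of $A_j$, $B_j-B_1$ and $y_{i-j}-y_{i-1}$ is a linear form in
$(x_u)_{u\in I}$. By centering and~\eqref{eq:class}, its coefficients sum to
zero on every residue class. It is thus a combination, with bounded
coefficients, of differences $x_{u+p}-x_u$ with $u,u+p\in I$. The first two
forms involve only $u\equiv i$.

\medskip\noindent\emph{Case (a).}
Here $y_{i-j}\gtrsim Y$, so~\eqref{eq:product} gives $|f_i|\lesssim\eps^2$.
Nothing more is needed if $\chi_i=\chi_{i+p}=0$. Otherwise $x_i$ or $x_{i+p}$
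is at least $Y/(2p)$, and all entries of $\xi$ are $\gtrsim Y$. Then
$|g(\xi)|\lesssim\eps^2$ by~\eqref{eq:product}. Also
$\omega(x_i,x_{i+p})<\theta$, so $U(\xi^+)=0$. Both estimates follow.

\medskip\noindent\emph{Case (b).}
If $[u-p,u+p]\subseteq I$, then $\chi_u=1$ exactly when $u\in\Gamma$. In
particular $\chi_i=\chi_{i+p}$, which proves~\eqref{eq:ends}. Let $\Delta$
denote the left side of~\eqref{eq:local}.

A \emph{gap} is an open interval $G=(v,v+p)$ between two peaks. Put
\[
 \omega_G=\omega(x_v,x_{v+p}),\qquad
 \nu_G=\frac{\max_{u\in G}x_u}{\min(x_v,x_{v+p})},
\]
and let $\bar\omega$ and $\bar\nu$ be their maxima over all gaps. The two
segments containing $G$ have sums at most $px_v$ and $px_{v+p}$, and these
sums differ by $|x_v-x_{v+p}|$. Apply~\eqref{eq:defect} at the largest entry
of $G$, taking for $T$ the segment with the smaller sum. This yields
\begin{equation}\label{eq:gap}
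 \nu_G\,\omega_G^2\lesssim\eps^2.
\end{equation}
If $G$ and $G'$ share an endpoint $v$, then $\nu_{G'}\lesssim\nu_G+\eps$.
Indeed, for $\omega_{G'}\geq1/2$ this follows from~\eqref{eq:gap}. For
$\omega_{G'}<1/2$, both endpoint values of $G'$ are at least $x_v/2$, while
\eqref{eq:off} bounds its entries by $(\nu_G+O(\eps))x_v$. Iterating from a
gap with $\omega_G=\bar\omega$ and using~\eqref{eq:gap}, we obtain
\begin{equation}\label{eq:allgaps}
 \bar\nu\,\bar\omega^2\lesssim\eps^2+\eps\,\bar\omega^2.
\end{equation}

For $i-p<r<i$, write $y_r=y_r^\Gamma+J_r$, where $y_r^\Gamma$ is the
contribution of $\Gamma$. If $i\in\Gamma$, then $y^\Gamma_{i-j}=B_j$. If
$i\notin\Gamma$, then $|A_j|\lesssim B_j\leq J_{i-j}$. In both cases,
\begin{equation}\label{eq:crude}
 \Delta\lesssim\max_{i-p<r<i}J_r/y_r^\Gamma.
\end{equation}
Every site $u$ contributing to $J_r$ lies in a gap. If $r\notin\Gamma$, one
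endpoint $v$ of that gap has $|v-r|<kp$, so that $b_{v-r}>0$ and
$x_u\leq\bar\nu x_v\lesssim\bar\nu y_r^\Gamma$. If $r\in\Gamma$, then
$y_r^\Gamma=px_r$, and repeated use of~\eqref{eq:off} with $v=r$ compares
$x_u$ with an entry of a gap adjacent to $r$. Thus in either event
\begin{equation}\label{eq:junk}
 J_r/y_r^\Gamma\lesssim\bar\nu+\eps.
\end{equation}

Any two adjacent gaps have their endpoints among the sites of a window
$\xi^{(v)}$ with $v\in\Gamma$ whose sites all lie in $I$. Such a window has
$\chi_v=1$ and contributes to $\Psi_i$. There are three subcases.

\smallskip\noindent\emph{(b1) Every $\omega_G$ lies in $[\theta,1-\theta]$.}
All peak values are then comparable, so $J_r\lesssim\bar\nu y_r^\Gamma$.
By~\eqref{eq:gap} and~\eqref{eq:crude}, $\Delta\lesssim\eps^2$.

\smallskip\noindent\emph{(b2) Subcase (b1) fails and $\bar\omega\geq\theta$.}
Either some gap has $\omega_G>1-\theta$, or two adjacent gaps have
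$\omega_G\geq\theta>\omega_{G'}$. A window covering these gaps is not rough,
so $\Psi_i\geq\theta^2$. By~\eqref{eq:allgaps}, $\bar\nu\lesssim\eps$. Now
\eqref{eq:crude} and~\eqref{eq:junk} give
$\Delta\lesssim\eps\lesssim\eps\sqrt{\Psi_i}$.

\smallskip\noindent\emph{(b3) $\bar\omega<\theta$.}
Here $\Psi_i\geq\bar\omega^2$, so it suffices to prove
$\Delta\lesssim\eps^2+\eps\bar\omega$. The peak values are comparable. Scale
$x$ so that the largest is one. Then $y_r^\Gamma\gtrsim1$, and the
differences $|x_{u+p}-x_u|$ in $I$ are at most $\bar\omega$ on $\Gamma$ and
$O(\eps)$ off $\Gamma$. If $i\notin\Gamma$, then~\eqref{eq:product} gives
$\Delta=|f_i|\lesssim\eps(\eps+\bar\omega)$. If $i\in\Gamma$, then
\[
 |A_j|+|B_j-B_1|\lesssim\bar\omega,\qquad
 |J_{i-j}-J_{i-1}|\lesssim\eps,\qquad J_{i-1}\lesssim\bar\nu.
\]
Put $h(\tau)=\sum_jA_j/(B_j+\tau)$ for $\tau\geq0$. Then $h(0)=g(\xi)$ and
$|f_i-h(J_{i-1})|\lesssim\eps\bar\omega$. Since $\sum_jA_j=0$,
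\[
 |h'(\tau)|=\Bigl|\sum_jA_j\Bigl(\frac1{(B_j+\tau)^2}
       -\frac1{(B_1+\tau)^2}\Bigr)\Bigr|\lesssim\bar\omega^2.
\]
Hence $\Delta\lesssim\eps\bar\omega+\bar\nu\bar\omega^2$, and
\eqref{eq:allgaps} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
All sums below run over $0\leq i<n$. Put
$\Psi=\sum_i\chi_i\psi(\xi^{(i)})$. By periodicity, $\sum_iE_i=|I|F_0$ and
$\sum_i\Psi_i=|I|\Psi$. Since $(\xi^{(i+p)})^-=(\xi^{(i)})^+$,
inequalities~\eqref{eq:telescope} and~\eqref{eq:ends} give
\[
 \sum_i\chi_ig(\xi^{(i)})\geq c_0\Psi+
 \sum_i(\chi_{i+p}-\chi_i)U\bigl((\xi^{(i)})^+\bigr)
 \geq c_0\Psi-O(F_0).
\]
Sum~\eqref{eq:local} and use the Cauchy--Schwarz inequality. For a constant
$K_1$ we obtain
\[
 F_1\geq c_0\Psi-K_1F_0-K_1\sqrt{F_0\Psi}
 \geq-\Bigl(K_1+\frac{K_1^2}{4c_0}\Bigr)F_0.\qedhere
\]
\end{proof}

\section{Construction of the inequality}\label{sec:numerator}
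It remains to choose $p$, $\pi$ and the forms $A_j$. The integer $k$ stays
fixed while $p$ grows. Define
\[
 W(\xi)=\sum_{t=-k}^{k-1}(4k-|4t+1|)\,\xi_t,\qquad
 \Sigma=\{\xi\in\R^{2k}_{\geq0}:W(\xi)=1\}.
\]
The coefficients of $W$ are positive, so $\Sigma$ is a compact simplex.

\subsection{Approximation with exact Taylor coefficients}
\begin{lemma}\label{lem:approx}
Let $Z\subset\Sigma$ be a nonempty finite set of rational points, let
$D\geq1$ be an integer, and let $\delta>0$. Let finitely many polynomials
with rational coefficients be given. There are $p$ and a positive rational
distribution $\pi$ such that, for each given polynomial $h$, some function
$g$ of the form~\eqref{eq:g} with rational $A_j$ satisfies
\[
 |g(\xi)-h(\xi)|\leq\delta\dist(\xi,Z)^D\qquad(\xi\in\Sigma).
\]
\end{lemma}
\begin{proof}
Consider the $2k-1$ linear forms
\[
 \zeta_*=\sum_{t<0}\xi_t-\sum_{t\geq0}\xi_t,\qquad
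 \zeta_t=\xi_{t-1}-2\xi_t+\xi_{t+1}\quad(-k+1\leq t\leq k-2).
\]
The second differences vanish only on arithmetic progressions, and
$\zeta_*$ vanishes on a progression only if it is constant. As
$W(\one)\ne0$, the list $\zeta=(\zeta_*,(\zeta_t))$ is a rational affine
coordinate system on $\Sigma$.

Let $\mathcal H$ be the space of polynomials in $2k-1$ variables of degree at
most $d_*$, viewed as functions of $\zeta$. Let $\mathcal J$ send a function
to its partial derivatives of order less than $D$ at the points of $Z$. Take
$d_*$ so large that $\mathcal H$ contains the given polynomials and that, by
Hermite interpolation, $\mathcal J$ has a rational linear right inverse
$\sigma$ with values in $\mathcal H$.

\smallskip\noindent\emph{Choice of nodes.}
Put $L=(d_*+1)\dim\mathcal H$. There are rational points
$v_\ell=(\ell,(\tau_{\ell,t})_t)\in\Q^{2k-1}$, $1\leq\ell\leq L$, with
$\sum_t|\tau_{\ell,t}|<1/L$, such that no nonzero member of $\mathcal H$
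vanishes at all of them. To see this, treat the indices in groups of
$d_*+1$. A nonzero member that vanishes at the points already chosen cannot
vanish identically on the $d_*+1$ parallel hyperplanes of the next group. One
point of that group can therefore be chosen outside its zero set. Each group
thus lowers the dimension of the space of members vanishing at all chosen
points, until it is zero. Consequently there are rational numbers
$c_{\alpha,\ell}$ with
\begin{equation}\label{eq:dual}
 \sum_\ell c_{\alpha,\ell}v_\ell^{\beta}=
 \begin{cases}1,&\beta=\alpha,\\0,&\beta\ne\alpha,\end{cases}
 \qquad |\alpha|,|\beta|\leq d_*.
\end{equation}

\smallskip\noindent\emph{Realization of the nodes by denominators.}
Let $q>L$ be an integer and put $p=4q$. Under the uniform distribution on
tiles in $[0,kp)$, the representatives of different classes are independent.
Hence $b_s=(kp-|s|)/k^2$ for $s\not\equiv0$ and $|s|<kp$, which gives
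\[
 k^2B_{q+\ell}=qW+\ell\zeta_*\qquad(1\leq\ell\leq L).
\]
For $0\leq u<(k-1)p$, put $\kappa_u=1_T(u)-1_T(u+p)$. Given $\ell$ and
$-k+1\leq t\leq k-2$, let $s=q+\ell+pt$. Since $|s|<(k-1)p$, we can choose
$u$ with $u,u+s\in[0,(k-1)p)$. Put $\rho_{\ell,t}=\kappa_u\kappa_{u+s}$.
Under the uniform distribution this has mean zero and absolute value at most
one. By independence, the mean of $\rho_{\ell,t}1_T(v)1_T(v')$ vanishes
unless one of $v,v'$ lies in $\{u,u+p\}$ and the other in $\{u+s,u+s+p\}$.
It equals $k^{-2}$ for the pairs $\{u,u+s\}$ and $\{u+p,u+s+p\}$, and
$-k^{-2}$ for the other two pairs.

Let $\pi$ have density $1-\sum_{\ell,t}\tau_{\ell,t}\rho_{\ell,t}$ relative to
the uniform distribution. This is a positive rational distribution. The term
indexed by $(\ell,t)$ adds $k^{-2}\tau_{\ell,t}(1,-2,1)$ to
$(b_{s-p},b_s,b_{s+p})$ and to $(b_{-s-p},b_{-s},b_{-s+p})$. The second triple
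lies in the class $3q-\ell$, which is none of $q+1,\ldots,q+L$. For this
$\pi$ we therefore have
\begin{equation}\label{eq:nodes}
 k^2B_{q+\ell}=qW+v_\ell\cdot\zeta\qquad(1\leq\ell\leq L).
\end{equation}

\smallskip\noindent\emph{Passage to large $q$.}
The nodes do not depend on $q$. For large $q$, equation~\eqref{eq:nodes}
gives on $\Sigma$ the expansion
\[
 \frac{qW}{k^2B_{q+\ell}}=\frac1{1+v_\ell\cdot\zeta/q}
 =\sum_\beta\frac{|\beta|!}{\beta!}(-q)^{-|\beta|}v_\ell^\beta\zeta^\beta.
\]
Define a linear map $\Phi_q$ from $\mathcal H$ to functions of the
form~\eqref{eq:g} by
\[
 \Phi_q\zeta^\alpha=\frac{\alpha!}{|\alpha|!}(-q)^{|\alpha|}
      \sum_\ell c_{\alpha,\ell}\frac{qW}{k^2B_{q+\ell}}.
\]
By~\eqref{eq:dual}, $\Phi_q\zeta^\alpha=\zeta^\alpha+O(q^{|\alpha|-d_*-1})$
in $C^D(\Sigma)$. Thus $\Phi_qh\to h$ in $C^D(\Sigma)$ for each
$h\in\mathcal H$, and the rational matrix $\mathcal J\Phi_q\sigma$ tends to
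the identity. For large $q$ put
\[
 g=\Phi_qh+\Phi_q\sigma(\mathcal J\Phi_q\sigma)^{-1}\mathcal J(h-\Phi_qh).
\]
For rational $h$ this function has rational numerators. It satisfies
$\mathcal Jg=\mathcal Jh$, and $g\to h$ in $C^D(\Sigma)$. Since $\Sigma$ is
convex, Taylor's theorem at a nearest point of $Z$ gives the required bound
for all the given polynomials once $q$ is large.
\end{proof}

\subsection{Encoding a form}
\begin{proposition}\label{prop:encode}
Let $m,d\geq1$ and $k=m+1$. There are $p$, a positive rational $\pi$, and
centered forms $A_j$ depending affinely, with rational coefficients, on a
form $P$ of degree $d$ on $\R^m\times\R^m$, such that the following holds
whenever the coefficients of $P$ lie in $[-1,1]$.
\begin{enumerate}
\item[(i)] If $P$ is cyclically nonnegative, then the hypotheses of
Proposition~\ref{prop:transfer} hold, with $c_0$ and the bound for $|U|$
independent of $P$.
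\item[(ii)] Otherwise some positive periodic sequence
satisfies~\eqref{eq:negative}.
\end{enumerate}
\end{proposition}
\begin{proof}
All constants and neighborhoods in this proof are independent of $P$.
Consider the periodic sequence $1,2,\ldots,k,1,2,\ldots$. For $0\leq s<k$,
let $w_s\in\Sigma$ be the positive multiple of its window of length $2k$
beginning with $s+1$. Let $w_*\in\Sigma$ be the constant vector, and put
$Z=\{w_*,w_0,\ldots,w_{k-1}\}$. Fix an even integer $D>d$. For a positive
block $\beta=(\beta_1,\ldots,\beta_k)$, define
\[
 z(\beta)=(\beta_2/\beta_1-2,\ \ldots,\ \beta_k/\beta_1-k)\in\R^m.
\]
Write $\xi^{\rm I}$ and $\xi^{\rm II}$ for the two halves of $\xi\in\R^{2k}$.

The rational polynomial
\[
 h_0(\xi)=\|\xi-w_*\|_2^2\prod_{s=0}^{k-1}\|\xi-w_s\|_2^D
\]
is bounded below on $\Sigma$ by a positive multiple of $\dist(\xi,Z)^D$. For
each monomial $M$ of degree $d$, choose a rational polynomial $h_M$ on
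$\Sigma$ whose derivatives of order less than $D$ agree with those of
$M(z(\xi^{\rm I}),z(\xi^{\rm II}))$ at $w_0$ and vanish at the other points
of $Z$. Apply Lemma~\ref{lem:approx} to $h_0$ and all the $h_M$, with small
$\delta$. This fixes $p$ and $\pi$ and gives functions $g_0$ and $g_M$.
Extend $M\mapsto g_M$ linearly to $P\mapsto g_P$. On $\Sigma$ we have
$h_0/2\leq g_0\leq3h_0/2$, and
\begin{equation}\label{eq:jets}
 g_P(\xi)=\begin{cases}
 P(z(\xi^{\rm I}),z(\xi^{\rm II}))+O(\|\xi-w_0\|^D)&\text{near }w_0,\\
 O(\|\xi-w\|^D)&\text{near }w\in Z\setminus\{w_0\}.
 \end{cases}
\end{equation}

Set $g=g_0+\gamma g_P$, where a rational $\gamma>0$ will be chosen below.
This function is homogeneous of degree zero, and its value and differential
vanish at $\one$. Replace each $A_j$ by $A_j-A_j(\one)B_j/p$. The function
changes by $-g(\one)=0$, and now $A_j(\one)=0$. The differential at $\one$ is
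then $\sum_jA_j/p$, so this sum is zero. The forms are therefore centered,
and they depend on $P$ as required.

\smallskip\noindent\emph{Proof of (i).}
For $z\in\R^m$, let $V(z)$ be the infimum of $\sum_{t\geq0}P(z_t,z_{t+1})$
over eventually zero sequences with $z_0=z$. Closing such a sequence into a
cycle by a step from $0$ to $z$ shows that $V(z)\geq-P(0,z)$. Also
$V(z)\leq P(z,0)$. Prefixing one step to a sequence gives
\begin{equation}\label{eq:storage}
 P(z,z')\geq V(z)-V(z').
\end{equation}

Adjacent entries of $w_s$ have relative difference in $[1/k,1-1/k]$, and the
vectors $w_s^-$ are pairwise nonproportional. We can thus choose disjoint
open cones $O_s$ of rough vectors with $w_s^-\in O_s$. Since $w_s^-$ has
length $2k-1$, exactly one block of $k$ consecutive positions in it is
proportional to $(1,\ldots,k)$. For $\eta\in O_s$, let $\beta$ be the block of
$\eta$ in these positions, and put $U_0(\eta)=V(z(\beta))$. Put $U_0=0$
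outside the cones. If the cones are narrow enough, $U_0$ is bounded
independently of $P$.

We claim that, for a constant $K_2$ and all positive $\xi\in\Sigma$,
\begin{equation}\label{eq:remainder}
 g_P(\xi)-U_0(\xi^-)+U_0(\xi^+)\geq-K_2h_0(\xi).
\end{equation}
The vector $w_s^+$ is proportional to $w_{s+1}^-$, with $s+1$ read modulo
$k$. Near $w_0$, the blocks selected from $\xi^-$ and $\xi^+$ are
$\xi^{\rm I}$ and $\xi^{\rm II}$, so the claim follows from~\eqref{eq:jets}
and~\eqref{eq:storage}. Near $w_s$ with $s\geq1$, the two selected blocks are
the same block of $\xi$, and the two values of $U_0$ cancel. Near $w_*$, both
values vanish. In these two cases~\eqref{eq:jets} again gives the claim. Away
from $Z$, the left side is bounded and $h_0$ has a positive lower bound. This
proves~\eqref{eq:remainder}.

Fix $\gamma$ with $\gamma K_2\leq1/4$, and put $U=\gamma U_0$. For positive
$\xi\in\Sigma$,
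\[
 g(\xi)-U(\xi^-)+U(\xi^+)\geq h_0(\xi)/4.
\]
The function $\psi$ is at most one, vanishes near each $w_s$, and is
$O(\|\xi-w_*\|^2)$ near $w_*$. Hence $h_0/4\geq c_0\psi$ there for some
$c_0>0$. Since $g$, $U$ and $\psi$ are invariant under positive scaling,
\eqref{eq:telescope} holds on all of $\R_{>0}^{2k}$.

\smallskip\noindent\emph{Proof of (ii).}
Let $z_0,\ldots,z_{N-1}$ be a cycle with negative sum. For small $\lambda>0$,
let $\beta^{(t)}$ be the positive block with first entry one and
$z(\beta^{(t)})=\lambda z_t$. Concatenate these blocks to a sequence of period
$kN$. Each of its windows of length $2k$, scaled into $\Sigma$, is within
$O(\lambda)$ of some $w_s$. Those near $w_0$ are the windows
$(\beta^{(t)},\beta^{(t+1)})$. By~\eqref{eq:jets} and the bounds on $g_0$, the
sum of $g$ over a period equals
\[
 \gamma\lambda^d\sum_{t=0}^{N-1}P(z_t,z_{t+1})+O(\lambda^D),
\]
where the implied constant may depend on the cycle. Since $D>d$, this is
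negative for small $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:embed}]
Take the data of Proposition~\ref{prop:encode}. The coefficients of the $A_j$
are bounded when those of $P$ lie in $[-1,1]$. Hence one integer $K$ serves
in Proposition~\ref{prop:transfer} for all cyclically nonnegative $P$ in this
range. Put $a(P)=Ka^0+a^1$. This is a rational affine function of $P$, it
satisfies~\eqref{eq:adm}, and $C_n^{a(P),b}=KF_0+F_1$. If $P$ is cyclically
nonnegative, the pair is valid by Proposition~\ref{prop:transfer}. Otherwise
it is not valid, by Lemma~\ref{lem:restrict}. Multiplying $b$ by a positive
integer makes it integral and preserves all signs. This proves
Theorem~\ref{thm:embed}, and Lemma~\ref{lem:reduction} gives
Theorem~\ref{thm:main}.
\end{proof}

\section{Consequences for finite verification}\label{sec:consequences}
A \emph{checker} is an algorithm that reads a numerator $a$ and a finite
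string, called a certificate, and accepts or rejects. It is \emph{sound} if
it accepts only when $(a,b)$ is valid.

\begin{corollary}\label{cor:consequences}
Let $b$ be as in Theorem~\ref{thm:main}, and let $a$ range over the integer
sequences satisfying~\eqref{eq:adm}.
\begin{enumerate}
\item The inequality $C_n^{a,b}\geq0$ holds on $\R_{>0}^n$ either for all $n$
or for only finitely many $n$, and no algorithm determines which.
\item No computable function of $a$ bounds the least length of a
counterexample for all invalid pairs $(a,b)$.
\item For every sound checker, some valid pair $(a,b)$ has no accepted
certificate.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first statement we use the repetition argument of Rankin
\cite{Rankin} and Goldberg \cite{Goldberg}. Suppose that
$C_{n_0}^{a,b}(x)<0$, and form an $n$-tuple from the first $n$ terms of the
periodic extension of $x$. Its summands are bounded, and all but boundedly
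many agree with those of $x$. Its cyclic sum is therefore
$(n/n_0)C_{n_0}^{a,b}(x)+O(1)$, which is negative for all large $n$. Now apply
Theorem~\ref{thm:main}.

A computable bound would reduce validity to finitely many lengths, each
decidable by Tarski's theorem. This proves the second statement. For the
third, suppose that every valid pair has an accepted certificate. By
continuity, every invalid pair has a rational counterexample. Searching for
both in parallel would decide validity.
\end{proof}

\section{Discussion}\label{sec:discussion}
The classification of the Vasc inequality combines counterexamples, which
exclude all large lengths, with exact certificates for the lengths that
remain. Corollary~\ref{cor:consequences} locates the limit of this method.
Each individual length is decidable, but one cannot determine in general
whether a first counterexample exists. The third statement covers Gram
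identities with induction on $n$, and proofs in any fixed formal system whose
proofs can be checked by an algorithm and which is sound for these
assertions.

Our denominator is wide, and the construction depends on equality cases
other than the constant tuples. It remains open how narrow a denominator can
be in Theorem~\ref{thm:main}. In particular, we do not know whether validity
is decidable for the denominator $x_{i+1}+x_{i+2}$ and numerators of arbitrary
width.

\section*{Use of AI-assisted tools}
This article was written by an AI system. The proofs use no machine
computation and have not been formalized.

\begin{thebibliography}{99}
\bibitem{ABDR} J.~Acevedo, G.~Blekherman, S.~Debus and C.~Riener,
The wonderful geometry of the Vandermonde map, arXiv:2303.09512.

\bibitem{BlondelCanterini} V.~D. Blondel and V.~Canterini,
Undecidable problems for probabilistic automata of fixed dimension,
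\emph{Theory Comput. Syst.} 36 (2003), 231--245.

\bibitem{BlondelTsitsiklis} V.~D. Blondel and J.~N. Tsitsiklis,
The boundedness of all products of a pair of matrices is undecidable,
\emph{Systems Control Lett.} 41 (2000), 135--140.

\bibitem{BoarderDaykin} J.~C. Boarder and D.~E. Daykin,
Inequalities for certain cyclic sums II,
\emph{Proc. Edinburgh Math. Soc.} 18 (1973), 209--218.

\bibitem{Daykin} D.~E. Daykin, Inequalities for certain cyclic sums,
\emph{Proc. Edinburgh Math. Soc.} 17 (1971), 257--262.

\bibitem{DebusSchabert} S.~Debus and R.~Schabert,
Hilbert's 17th problem for symmetric functions: undecidability and a
counterexample, arXiv:2611.16690.

\bibitem{DKN} G.~De las Cuevas, A.~Klingler and T.~Netzer,
Polynomial decompositions with invariance and positivity inspired by tensors,
arXiv:2109.06680.

\bibitem{Goldberg} K.~Goldberg, The minima of cyclic sums,
\emph{J. London Math. Soc.} 35 (1960), 262--264.

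\bibitem{Nine} D.~Guo, R.~Qiu, Y.~Cao and R.~Feng,
A finite certificate for the positive $n=9$ Vasc inequality,
arXiv:2606.06136.

\bibitem{Eleven} D.~Guo, R.~Qiu, Y.~Cao, R.~Feng and X.-S. Gao,
Exact rational certificates and a Lean formalization of the eleven-variable
Vasc inequality, arXiv:2610.13463.

\bibitem{HatamiNorine} H.~Hatami and S.~Norine,
Undecidability of linear inequalities in graph homomorphism densities,
\emph{J. Amer. Math. Soc.} 24 (2011), 547--565.

\bibitem{Rankin} R.~A. Rankin, An inequality,
\emph{Math. Gaz.} 42 (1958), 39--40.

\bibitem{Rote} G.~Rote, Probabilistic finite automaton emptiness is
undecidable for a fixed automaton, arXiv:2412.05198.

\bibitem{Sadov} S.~Sadov, Lower bound for cyclic sums of Diananda type,
arXiv:1509.01578.

\bibitem{Sheremet} D.~Sheremet, The sharp Sadov constant and local spectral
stability for Shapiro--Diananda cyclic sums, arXiv:2606.05504.

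\bibitem{Tarski} A.~Tarski, \emph{A Decision Method for Elementary Algebra
and Geometry}, University of California Press, 1951.

\bibitem{Troesch} B.~A. Troesch, The validity of Shapiro's cyclic inequality,
\emph{Math. Comp.} 53 (1989), 657--664.

\bibitem{Willems} J.~C. Willems, Dissipative dynamical systems, Part I:
General theory, \emph{Arch. Rational Mech. Anal.} 45 (1972), 321--351.

\bibitem{XiaYang} B.~Xia and L.~Yang, \emph{Automated Inequality Proving and
Discovering}, World Scientific, 2016.

\bibitem{XuYu} T.~Xu and W.~Yu, A finite certificate for the positive $n=11$
Vasc inequality, arXiv:2610.04549.
\end{thebibliography}
\end{document}
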